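# A square-root law for forecasting stationary functional data using covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in Functional Data Analysis (FDA) is to forecast the continuation of a curve from its past and the past of functional covariates, after training on $n$ independent realizations. We determine how many realizations this takes when the curves are Gaussian and stationary around an arbitrary trend. No basis expansion, smoothness, mixing or conditioning assumption is made. Consider $p\ge1$ covariates, a past of length $T$, a horizon $H$, and $m$ measurements per curve at noise level $\sigma$. We prove that the minimax predictive risk is $\min\{1,n_*/n\}$ up to logarithmic factors, where

$$n_*=(p+1)\min\Big\{1+\frac TH,\ \frac{\sqrt{(p+1)m}}{\sigma}\Big\}.$$

For long horizons, only the ratio $T/H$ and the number of covariates matter. For short horizons, a square-root law appears: of the order of $\sqrt m$ curves are necessary and sufficient, and the cost of the covariates is $p^{3/2}$. The rate is attained by explicit least squares procedures.

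**Keywords:** Functional Data Analysis, Forecasting, Stationary Process, Minimax Rate, Block Toeplitz Matrix.

## 1 Introduction

Functional data analysis (FDA) studies samples whose units are curves (Ramsay and Silverman 2005). Many such samples consist of recordings of equal duration of several sensors, and one wants to predict how a new recording will continue. The training data are then

$$\{Y_i(t),X_{i,1}(t),\dots,X_{i,p}(t)\},\qquad t\in[0,T+H],\quad i\in[1:n],$$

where $[a:b]$ is the set of integers from $a$ to $b$. Each curve is measured with noise $m_1$ times on $[0,T]$ and $m_2$ times on $(T,T+H]$. A new realization is observed up to time $T$, and its component $Y$ must be forecast up to time $T+H$.

Sezgin et al. (n.d.) proposed the FunCast model for this problem, adding covariates to the setting of Goldberg et al. (2014). They state a rate $\mathcal O(TH/(nm_2))$, assuming that the future is a finite basis expansion, linear in the past, plus white noise, and that the design is well conditioned. In their experiments, additional covariates appear to degrade the forecasts. This raises the question of how the required number of curves depends on $T$, $H$, $p$ and the sampling when such assumptions are removed. Their comparison of methods also suggests a setting in which to ask it. Their regression methods pool the realizations but ignore invariance in time, whereas their time series methods use invariance in time but do not pool. We study what can be achieved by using both.

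Several lines of work are related. Kraus (2015), Kneip and Liebl (2020) and, with covariates, Ofner and Hörmann (2023) reconstruct partially observed curves. Yan and Yao (2026) give minimax rates for function-on-function regression with discrete measurements. These works do not need stationarity, but they impose smoothness, eigenvalue or factor conditions. For a single stationary series, Goldenshluger and Zeevi (2001) and McMurry and Politis (2015) learn the optimal predictor under decay conditions on the dependence. Tu et al. (2022) treat many trajectories without mixing, for a well-specified regression with martingale noise. Their general bound needs more trajectories than regressors, and there are $(p+1)m_1$ regressors here. Finally, Toeplitz covariance matrices have been studied in the absolute operator norm (Cai et al. 2013; Eldar et al. 2020; Klockmann and Krivobokova 2024), for which polylogarithmically many realizations suffice. That norm does not control forecasts when the matrix is ill conditioned, and Eldar et al. (2020) list relative error as an open direction.

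In this work, we find the minimax risk, up to logarithms, over all stationary Gaussian processes of bounded variance. To our knowledge, neither this rate nor its square-root regime was known. The two main new ingredients are a deterministic bound on whitened block Toeplitz matrices (Lemma 2) and a process whose optimal forecast depends on a frequency band masked by a periodic component (Section 4.3).

Section 2 describes the model and Section 3 constructs the forecaster. Section 4 states and proves the upper and lower bounds. Section 5 concludes.

## 2 Hypotheses of the functional model

### 2.1 Model definition

Let $d=p+1$ and $Z_i=(Y_i,X_{i,1},\dots,X_{i,p})$. The measurement times are $t_j=j\Delta$, with $T=m_1\Delta$, $H=m_2\Delta$ and $m=m_1+m_2$. Thus $1+T/H=m/m_2$. Throughout, $m_1,m_2\ge1$ and $n\ge2$.

**Assumption 1** The processes $Z_1,\dots,Z_{n+1}$ are independent copies of a Gaussian process $Z$ with an arbitrary mean function. The matrix $\mathrm{Cov}(Z(t),Z(t'))$ depends only on $t-t'$, and each component has variance at most $1$.

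**Assumption 2** The measurements are $W_{i,j}=Z_i(t_j)+\varepsilon_{i,j}$. The errors are independent $\mathcal N(0,\sigma^2I_d)$ vectors, independent of the curves, and $\sigma\in(0,1]$ is known. We observe $W_{i,j}$ for $j\in[1:m]$ if $i\le n$, and for $j\in[1:m_1]$ if $i=n+1$.

Rough paths, long memory, exact periodicities and collinear covariates are all allowed. The letters $c,C$ denote positive absolute constants that may change from line to line, and

$$\ell=\log(3dm/\sigma).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_\Gamma^2=w^\top\Gamma w$.

### 2.2 From functional to multivariate setting

Stack the measurements of realization $i$ in $W_i\in\mathbb R^{dm}$, with mean $\alpha$ and covariance $\Sigma$. Let $\mathcal T$ be the space of symmetric block Toeplitz matrices, whose $d\times d$ block $(t,t')$ depends only on $t-t'$. Then

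$$\Sigma\in\mathcal T,\qquad \Sigma\succeq\sigma^2I,\qquad\text{the diagonal entries of }\Sigma\text{ are at most }1+\sigma^2.\tag{1}$$

Every positive definite $\Gamma\in\mathcal T$ is the covariance of consecutive terms of a real stationary sequence (Whittle 1963). Hence $\Gamma_{tt'}=\int e^{-\mathrm i(t-t')\theta}dF(\theta)$ for a positive semidefinite matrix measure $F$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $F(-A)=\overline{F(A)}$. Applying this to $\Sigma-\sigma^2I$ shows that every matrix satisfying (1) with $\Sigma\succ\sigma^2I$ arises under Assumptions 1 and 2. The process $Z$ can even be taken band-limited, so that its paths are smooth.

We identify $w\in\mathbb R^{dm}$ with a sequence $(w_t)_{t\in\mathbb Z}$ supported in $[1:m]$. For a finitely supported real sequence, let $(\tau w)_t=w_{t-1}$ and $\tilde w(\theta)=\sum_tw_te^{\mathrm it\theta}$. The positive measure $d\mu_w=\tilde w^*\,dF\,\tilde w$ is even, and

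$$\langle\tau^jw,\tau^{j'}w\rangle_\Gamma=\int e^{\mathrm i(j'-j)\theta}d\mu_w(\theta).\tag{2}$$

Through $F$, the norm $\|\cdot\|_\Gamma$ extends to a seminorm on all finitely supported sequences.

## 3 Model optimization

### 3.1 Risk functions

For $h\in[1:m_2]$, the optimal forecast is

$$Y_h^*=E[Y_{n+1}(t_{m_1+h})\mid W_{n+1,1},\dots,W_{n+1,m_1}].$$

A forecaster $\hat Y$ is any measurable function of the observations. Its predictive risk and the minimax risk are

$$\mathcal R(\hat Y)=\frac1{m_2}\sum_{h=1}^{m_2}E\big[(\hat Y_h-Y_h^*)^2\big],\qquad\mathcal R^*=\inf_{\hat Y}\sup\mathcal R(\hat Y),$$

where the supremum is over all laws satisfying Assumptions 1 and 2. Equivalently, $\mathcal R(\hat Y)$ is the mean squared error of $\hat Y$ minus that of the optimal forecast.

Let $\iota_h$ be the unit vector that selects the measurement of $Y$ at time $t_{m_1+h}$. Let $a_h$ minimize $\|\iota_h-a\|_\Sigma$ among vectors supported in $[1:m_1]$, and put $u_h=\iota_h-a_h$. Then

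$$Y_h^*=\iota_h^\top\alpha+a_h^\top(W_{n+1}-\alpha),\qquad\|a_h\|_\Sigma^2\le1,\qquad\|u_h\|_\Sigma^2\le2.$$

### 3.2 Covariance estimation

Let $\bar W$ be the training mean. Orthonormal contrasts of $W_1,\dots,W_n$ give $n-1$ independent $\mathcal N(0,\Sigma)$ vectors $x_i$, which are independent of $\bar W$. From them we build an estimate $\hat\Sigma_h$ of the covariance $\Sigma_h$ of the first $m_1+h$ measurements.

**Long horizons: $m/m_2\le\sqrt{dm}/\sigma$.** Each $x_i$ contains $L_h=m_2-h+1$ windows of $m_1+h$ consecutive times. Let $\hat\Sigma_h$ be the average of the outer products of these $(n-1)L_h$ windows. This is the spatial smoothing of Shan et al. (1985). Set $v_h=\ell^2d\,(m/L_h+\ell)$.

**Short horizons: $m/m_2>\sqrt{dm}/\sigma$.** Let $J=\lceil\log_2(2dm/\sigma^2)\rceil$ and $s_j=2^{1-j}dm$. Form $J+1$ disjoint batches of $\lfloor(n-1)/(J+1)\rfloor$ vectors $x_i$, with empirical second moment matrices $S_0,\dots,S_J$. Starting from $\Gamma_0=2s_0I$, compute for $j=0,\dots,J$

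$$\hat\Sigma^{(j)}=\arg\min_{A\in\mathcal T}\big\|\Gamma_j^{-1/2}(S_j-A)\Gamma_j^{-1/2}\big\|_F,\qquad\Gamma_{j+1}=2\big(\hat\Sigma^{(j)}+s_{j+1}I\big).\tag{3}$$

Let $\hat\Sigma_h$ be the corresponding leading submatrix of $\hat\Sigma^{(J)}$. If one of $\Gamma_0,\dots,\Gamma_J$ is not positive definite, take $\hat\Sigma_h=\sigma^2I$. Set $v_h=\ell^6d\sqrt{dm}/\sigma$.

The weighted projection in (3) goes back to Anderson (1973). The halving of the ridge parameter follows Kapralov et al. (2017); see also the recursive preconditioning of Kamath et al. (2019).

### 3.3 Forecast

Let $\hat a_h$ minimize $\|\iota_h-a\|_{\hat\Sigma_h}$ among vectors supported in $[1:m_1]$. We use $\hat a_h=0$ instead if $n<C_1v_h$, if $\hat\Sigma_h$ is not positive definite, or if the minimizer has Euclidean norm above $3/\sigma$. Here $C_1$ is a sufficiently large absolute constant. The forecast is

$$\hat Y_h=\iota_h^\top\bar W+\hat a_h^\top(W_{n+1}-\bar W).\tag{4}$$

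It uses only the past of the new realization and is computed in polynomial time.

## 4 Theoretical convergence analysis

### 4.1 Convergence rate

Define the critical sample size

$$n_*=d\,\min\Big\{1+\frac TH,\ \frac{\sqrt{dm}}\sigma\Big\}.$$

**Theorem 1** *Let $p\ge0$. Under Assumptions 1 and 2, the forecaster (4) satisfies*

$$\mathcal R(\hat Y)\le C\min\{1,\ \ell^6n_*/n\}.$$

*For long horizons, $\ell^6$ can be replaced by $\ell^3$.*

**Theorem 2** *Let $p\ge1$. For all $n,m_1,m_2$ and $\sigma\in(0,1]$,*

$$\mathcal R^*\ge c\,(\log m)^{-10}\min\{1,\ n_*/n\}.$$

*For long horizons, the logarithmic factor can be removed. The bound already holds for centered band-limited processes.*

**Interpretation of the convergence rate**

We ignore logarithms in this discussion. For long horizons and $n\ge n_*$, the risk integrated over the horizon is $H\mathcal R^*\approx d(T+H)/n$. With a unit sampling step and $H\le T$, this has the same dependence on $T$ and $n$ as the FunCast rate $TH/(nm_2)$, and it needs no basis or conditioning assumption. However, refining the grid at fixed $T$ and $H$ does not drive the risk to zero.

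As the horizon shrinks, $n_*$ grows like $T/H$ until $m_2\approx\sigma\sqrt{m/d}$, and then stops growing. For a one-step forecast with $p$ and $\sigma$ fixed, $\sqrt m$ curves are necessary and sufficient. In comparison, ordinary least squares needs about $m$ curves, and covariance estimation in the absolute operator norm needs only polylogarithmically many.

**Impact of $p$ and $\sigma$**

For short horizons, $n_*$ grows like $p^{3/2}$, although the number of regression coefficients is linear in $p$. The reason is that $p$ covariates can share a factor whose signal-to-noise ratio is $p/\sigma^2$. Reducing $\sigma$ also increases $n_*$, because the optimal forecast can then exploit finer features of the past.

### 4.2 Proof of Theorem 1

We use two classical facts.

**(F1)** Let $\mathcal J$ be an interval of integers, $I$ an arc of $\mathbb T$, and $R\ge e^2|\mathcal J||I|$ a positive integer. The vectors $\mathbf v_\theta=(e^{-\mathrm it\theta})_{t\in\mathcal J}$, $\theta\in I$, lie within distance $|\mathcal J|^{1/2}e^{-R}$ of a subspace of dimension at most $R$. This follows from Taylor's formula, after centering $t$ and $\theta$. It is a crude form of the time–bandwidth principle (Landau and Pollak 1962; Avron et al. 2019).

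**(F2)** If $z$ is supported on $L$ consecutive integers and $\mu$ is a positive measure, then

$$\int|\tilde z|^2d\mu\le CL\,\|z\|^2\sup_{|I|\le1/L}\mu(I).$$

This is the large sieve (Gallagher 1967). To check it, translate the support to $[0:L-1]$ and cut $\mathbb T$ into equal arcs of length between $1/(2L)$ and $1/L$. Then use $\sup_I|\tilde z|^2\le2|I|^{-1}\int_I|\tilde z|^2+2|I|\int_I|\tilde z'|^2$ and Parseval's identity.

Call a block Toeplitz matrix $\Gamma$ on at most $m$ times *admissible* if $\Gamma\succeq I$ and $S:=\mathrm{Tr}\,F(\mathbb T)\le6d/\sigma^2$. For such a matrix, let $\nu=\sum_w\mu_w$, where $w$ runs over a $\Gamma$-orthonormal basis. This measure does not depend on the basis, and $\nu(\mathbb T)\le dm$.

**Lemma 1** *If $\Gamma$ is admissible, then $\nu(I)\le Cd\,(m|I|+\ell)$ for every arc $I$.*

*Proof of Lemma 1.* Let $\Gamma(I)=\int_I\mathbf v_\theta\mathbf v_\theta^*\otimes dF\preceq\Gamma$. Then $\nu(I)$ is the trace of $\Gamma^{-1/2}\Gamma(I)\Gamma^{-1/2}$. The $j$-th largest eigenvalue of this matrix is at most $1$. By admissibility, it is also at most the $j$-th largest eigenvalue of $\Gamma(I)$.

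Apply (F1) with $R=\lceil e^2m|I|+\log(mS)\rceil$. The compression of $\Gamma(I)$ to a subspace of codimension at most $dR$ has trace at most $me^{-2R}S\le1$. By Ky Fan's principle, the eigenvalues of $\Gamma(I)$ after the first $dR$ sum to at most $1$. Hence $\nu(I)\le dR+1$. $\square$

The next lemma is the source of the square root. The trivial bound on its left side is $dm$.

**Lemma 2** *Let $\Gamma\in\mathcal T$ be admissible, and let $\mathfrak B$ be a Frobenius-orthonormal basis of $\Gamma^{-1/2}\mathcal T\Gamma^{-1/2}$. Then*

$$\Big\|\sum_{M\in\mathfrak B}M^2\Big\|\le C\ell^3d\sqrt{mS}\le C\ell^3\,\frac{d\sqrt{dm}}{\sigma}.$$

*Proof of Lemma 2.* For $u,w\in\mathbb R^{dm}$, define

$$\rho(u,w)=\sup\big\{u^\top Ew:\ E\in\mathcal T,\ \|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F\le1\big\}.$$

This is a seminorm in each argument, and $\rho(u,w)\le\|u\|_\Gamma\|w\|_\Gamma$. Fix $u$ with $\|u\|_\Gamma=1$, so that $\|u\|\le1$. The quadratic form of $\sum M^2$ at $\Gamma^{1/2}u$ equals $\sum_w\rho(u,w)^2$, summed over any $\Gamma$-orthonormal basis. We bound this sum.

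Let $k=\lceil C_0\ell\rceil$, $\eta=e^{-k}$ and $r=\lceil\sqrt{mS}\rceil$, where $C_0$ is a large absolute constant. If $m<k$, the sum is at most $dk$, so assume $m\ge k$. Call a quantity *negligible* if it is at most $C\eta(dm/\sigma)^C$, with $C$ independent of $C_0$. For $C_0$ large, all the negligible quantities below are at most $1/(dm)$. A sequence $z$ supported on at most $3m$ points satisfies $\|z\|_\Gamma^2\le3mS\|z\|^2$. If its Euclidean norm is negligible, so is its $\Gamma$-norm.

**Step 1: A partition of the frequencies.** Let $\mu=\mathrm{Tr}\,F$. Take the points $2\pi j/r$, together with $r$ quantile points of $\mu$ and their negatives. This gives a symmetric set $\Theta$ of at most $3r$ points, such that every arc avoiding $\Theta$ has $\mu$-mass at most $S/r$. The distance $\delta(\theta)$ from $\theta$ to $\Theta$ is at most $\pi/r$.

Let $B$ be the largest power of two with $kB\le m$. For $b=1,2,4,\dots,B$, let $g_b$ be the $k$-fold convolution of the uniform distribution on $[0:b-1]$. It is supported in $[0:kb-1]$, and

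$$|\tilde g_b(\theta)|\le\big(\pi/(b|\theta|)\big)^k\le\eta\qquad\text{for }10/b\le|\theta|\le\pi.$$

The probability density proportional to $|\tilde g_b|^2$ therefore has mass at most $kb\eta^2\le\eta$ outside $[-10/b,10/b]$. Let $\chi_b$ be its convolution with the indicator of $\{\delta\le40/b\}$. Then $\chi_b$ is an even trigonometric polynomial of degree less than $kb$, with values in $[0,1]$. It is at least $1-\eta$ where $\delta\le30/b$, at most $\eta$ where $\delta>50/b$, and identically $1$ if $b\le2r$.

For $b<B$, set $\varphi_b=\chi_b-\chi_{2b}$. Then $|\varphi_b|\le1$ and

$$1=\chi_B+\sum_{r<b<B}\varphi_b,\qquad|\varphi_b|\le\eta\ \text{ outside }\{15/b\le\delta\le50/b\}.\tag{5}$$

Sums over $b$ run over powers of two and have at most $C\ell$ terms. We write $\varphi w$ for the real sequence with transform $\varphi\tilde w$.

**Step 2: Removing a small subspace.** For $r<b<B$, let $w_b$ be the restriction of $\varphi_bw$ to $[kb+1:m-kb]$. The difference $\varphi_bw-w_b$ is supported on two intervals of $3kb$ integers. On such an interval $\mathcal J$,

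$$(\varphi_bw)|_{\mathcal J}=\frac1{2\pi}\int\varphi_b(\theta)\,\mathbf v_\theta\otimes\tilde w(\theta)\,d\theta.$$

The set $\{\delta\le50/b\}$ is covered by $3r$ arcs of length at most $100/b$. Apply (F1) on each arc with $R=\lceil300e^2k\rceil$, and use (5) elsewhere. The displayed vector then lies within $2|\mathcal J|^{1/2}\eta\|w\|$ of a subspace of dimension at most $Cdrk$, which does not depend on $w$. The same argument applies to $(\chi_Bw)|_{[1:m]}$, because $m<2kB$.

Let $\mathcal W$ be the set of $w$ for which each of these vectors is orthogonal to its approximating subspace. It is a real subspace of codimension at most $Cdr\ell^2$. If $w\in\mathcal W$ and $\|w\|_\Gamma=1$, then $\|w\|\le1$, so all the sequences $\varphi_bw-w_b$ and $(\chi_Bw)|_{[1:m]}$ are negligible. By (5), the sequence $w-\sum_bw_b$, which is supported in $[1:m]$, is negligible too.

**Step 3: Averaging over shifts.** Define

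$$Q_b(z,w)=\iint|\tilde g_b(\theta-\theta')|^2\,d\mu_z(\theta)\,d\mu_w(\theta').$$

Its square root is a seminorm in each argument, bounded by $\|z\|_\Gamma\|w\|_\Gamma$.

Suppose that $\tau^jz$ and $\tau^jw$ are supported in $[1:m]$ for all $j\in[0:kb-1]$. For $E\in\mathcal T$, we then have $z^\top Ew=\sum_jg_b(j)(\tau^jz)^\top E(\tau^jw)$. The Cauchy–Schwarz inequality for the Frobenius product, (2) and the evenness of $\mu_w$ give

$$\rho(z,w)^2\le\sum_{j,j'}g_b(j)g_b(j')\langle\tau^jz,\tau^{j'}z\rangle_\Gamma\langle\tau^jw,\tau^{j'}w\rangle_\Gamma=Q_b(z,w).$$

The same bound holds if the shifts go to the left.

Let $z_b$ be the restriction of $u$ to the last $kb$ times. Since $2kb\le m$, the pair $(u-z_b,w_b)$ can be shifted to the right and the pair $(z_b,w_b)$ to the left. Thus $\rho(u,w_b)\le Q_b(u,w_b)^{1/2}+2Q_b(z_b,w_b)^{1/2}$. By Step 2, every $w\in\mathcal W$ with $\|w\|_\Gamma=1$ satisfies

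$$\rho(u,w)\le\sum_{r<b<B}\Big[Q_b(u,\varphi_bw)^{1/2}+2Q_b(z_b,\varphi_bw)^{1/2}\Big]+\frac1{dm}.\tag{6}$$

**Step 4: Summation.** Summing over a $\Gamma$-orthonormal basis of $\mathcal W$ gives

$$\sum_wQ_b(z,\varphi_bw)\le\int G_b\,d\mu_z,\qquad G_b(\theta)=\int|\tilde g_b(\theta-\theta')|^2\varphi_b(\theta')^2\,d\nu(\theta').$$

By Lemma 1 and $\ell\le m/b$, we have $G_b\le Cdm/b$ everywhere. Since $b>r$, it follows that $\int G_b\,d\mu_u\le Cdm/r$.

If $\delta(\theta)<5/b$, then for every $\theta'$ either $|\theta-\theta'|\ge10/b$ or $\delta(\theta')<15/b$. In that case $G_b(\theta)\le\eta^2dm$. On the other hand, an arc of length at most $1/(kb)$ that meets $\{\delta\ge5/b\}$ avoids $\Theta$, so its $\mu$-mass is at most $S/r$. We use $d\mu_{z_b}\le|\tilde z_b|^2d\mu$ and $\|z_b\|\le1$, and apply (F2) to the restriction of $\mu$ to $\{\delta\ge5/b\}$:

$$\int G_b\,d\mu_{z_b}\le C\,\frac{dm}b\cdot kb\cdot\frac Sr+\eta^2dm^2S\le C\ell\,\frac{dmS}r.$$

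Now square (6), apply the Cauchy–Schwarz inequality to the sum over $b$, and sum over $w$. The remaining vectors of a full $\Gamma$-orthonormal basis contribute at most $1$ each. Therefore

$$\sum_w\rho(u,w)^2\le Cdr\ell^2+C\ell^3dmS/r\le C\ell^3d\sqrt{mS}.\qquad\square$$

The last ingredient is a moment bound, which is proved in Appendix A.

**Lemma 3** *Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_{dm})$ vectors, let $1\le v\le N$, and let $\Psi$ be one of the following linear maps.*

*(a) $\Psi(A)=L^{-1}\sum_{j=0}^{L-1}U_jAU_j^\top$, where $U_jU_j^\top=I$ and the matrix $G_{jj'}=L^{-1}\mathrm{Tr}(U_jU_{j'}^\top)$ has norm at most $v$.*

*(b) $\Psi(A)=\sum_{M\in\mathfrak B}\mathrm{Tr}(MVAV^\top)M$, where $\|V\|\le1$ and $\mathfrak B$ is a Frobenius-orthonormal family of symmetric $dm\times dm$ matrices with $\|\sum M^2\|\le v$.*

*Then, for $k\ge\max\{2,\log(dm),\log v\}$,*

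$$\Big(E\Big\|\frac1N\sum_{i=1}^N\Psi(\xi_i\xi_i^\top-I)\Big\|^k\Big)^{1/k}\le Ck\sqrt{v/N}.$$

We return to Theorem 1. Assume first that $n\ge C_1v_h$. Put $\epsilon_h=\|\Sigma_h^{-1/2}(\hat\Sigma_h-\Sigma_h)\Sigma_h^{-1/2}\|$, and let $k=\lceil C\ell\rceil$ with $C$ large. We claim that

$$P(\epsilon_h>t)\le\Big(\frac{C_2v_h}{nt^2}\Big)^{k/2},\qquad0<t\le\tfrac12,\tag{7}$$

where $C_2$ does not depend on $C_1$.

For long horizons, let $P_j$ extract the window that starts at time $j+1$, and put $U_j=\Sigma_h^{-1/2}P_j\Sigma^{1/2}$. Then $\epsilon_h$ has the form considered in Lemma 3(a). The matrix $\Sigma_h/\sigma^2$ is admissible, and we represent it by a spectral measure of $\Sigma/\sigma^2$. By (2), (F2) and Lemma 1,

$$z^\top Gz=L_h^{-1}\int|\tilde z|^2d\nu\le Cd\,(m/L_h+\ell)\|z\|^2.$$

Lemma 3 and Markov's inequality give (7).

For short horizons, we propagate the property

$$\Sigma+s_jI\preceq\Gamma_j\preceq3(\Sigma+s_jI).\tag{8}$$

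It holds for $j=0$, since $\|\Sigma\|\le\mathrm{Tr}\,\Sigma\le s_0$. Condition on the batches before batch $j$, and suppose that (8) holds. Then $\Gamma_j/(\sigma^2+s_j)$ is admissible. The error $\Gamma_j^{-1/2}(\hat\Sigma^{(j)}-\Sigma)\Gamma_j^{-1/2}$ has the form considered in Lemma 3(b), with $V=\Gamma_j^{-1/2}\Sigma^{1/2}$, with $N\ge cn/\ell$, and with $v$ given by Lemma 2. Its norm therefore exceeds $t/6$ with probability at most $(Cv_h/(nt^2))^{k/2}$.

When this norm is at most $t/6\le1/12$,

$$\pm(\hat\Sigma^{(j)}-\Sigma)\preceq\tfrac14(\Sigma+s_jI)\preceq\tfrac12(\Sigma+s_{j+1}I),$$

which gives (8) for $j+1$. At the last stage, $s_J\le\sigma^2$ implies $\Gamma_J\preceq6\Sigma$, so $\epsilon_h\le t$. A union bound over the $J+1\le e^k$ stages proves (7).

Next, suppose that $\epsilon_h\le1/2$. Let $z$ be the difference between the minimizer of Section 3.3 and $a_h$. The normal equations are $z^\top\hat\Sigma_h(u_h-z)=0$ and $z^\top\Sigma_hu_h=0$. Hence

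$$(1-\epsilon_h)\|z\|_\Sigma^2\le z^\top\hat\Sigma_hz=z^\top(\hat\Sigma_h-\Sigma_h)u_h\le\sqrt2\,\epsilon_h\|z\|_\Sigma.$$

Thus $\|z\|_\Sigma^2\le8\epsilon_h^2$. The minimizer has Euclidean norm at most $(1+\sqrt2)/\sigma$, so it is retained as $\hat a_h$.

In all cases, $\|\hat a_h-a_h\|_\Sigma^2\le Cdm/\sigma^2$. If $C_1\ge4e^2C_2$, then (7) yields

$$E\big[\epsilon_h^2\mathbf 1_{\epsilon_h\le1/2}\big]\le Cv_h/n,\qquad P(\epsilon_h>1/2)\le Ce^{-k}v_h/n.$$

Consequently,

$$E\|\hat a_h-a_h\|_\Sigma^2\le C\min\{1,v_h/n\}.\tag{9}$$

This also holds when $n<C_1v_h$, because then $\hat a_h=0$ and $\|a_h\|_\Sigma\le1$.

Finally,

$$\hat Y_h-Y_h^*=(\hat a_h-a_h)^\top(W_{n+1}-\alpha)+(\iota_h-\hat a_h)^\top(\bar W-\alpha).$$

The variables $\hat a_h$, $\bar W$ and $W_{n+1}$ are independent, so

$$E(\hat Y_h-Y_h^*)^2\le2E\|\hat a_h-a_h\|_\Sigma^2+2/n.$$

It remains to average (9) over $h$. For short horizons, $v_h=\ell^6n_*$. For long horizons, $\sum_hL_h^{-1}\le1+\log m_2$, so the average of $v_h$ is at most $C\ell^3n_*$. $\square$

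### 4.3 Proof of Theorem 2

The plan is to find about $n_*$ parameters that affect the optimal forecast almost as much as they affect the law of a whole realization. All means are zero in this section. The subscript $\mathsf P$ denotes restriction to the times $[1:m_1]$.

**Lemma 4** *Let $\Sigma_0\succeq\frac54\sigma^2I$ satisfy (1), and let $u_h$ be its forecast error vectors. Let $\mathcal E\subset\mathcal T$ be a space of dimension $N\ge1$ consisting of matrices with zero diagonal. Define*

$$\|E\|_0=\|\Sigma_0^{-1/2}E\Sigma_0^{-1/2}\|_F,\qquad\mathcal D_h(E)=\Sigma_{0,\mathsf{PP}}^{-1/2}(Eu_h)_{\mathsf P}.$$

*Suppose that, for some $\eta\in(0,1]$ and at least half of the horizons $h$,*

$$\|\mathcal D_h(E)\|^2\ge\eta\|E\|_0^2\qquad\text{for all }E\in\mathcal E.\tag{10}$$

*Then $\mathcal R^*\ge c\,\eta\min\{\eta,N/n\}$.*

*Proof of Lemma 4.* Let $\rho^2=\min\{\eta/64^2,N/n\}$. By a volume comparison, the ball $\{\|E\|_0\le\rho\}$ of $\mathcal E$ contains at least $8^N$ points at mutual distance at least $\rho/8$. For each of them, $\Sigma_0+E\succ\sigma^2I$ satisfies (1). The law $P_E=\mathcal N(0,\Sigma_0+E)$ has $\mathrm{KL}(P_E\|P_0)\le\rho^2/2$. By Fano's inequality (Tsybakov 2009), any rule that identifies $E$ from $n$ realizations has average error probability at least

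$$1-\frac{N/2+\log2}{N\log8}>0.4.$$

Let $a_h(E)$ be the optimal coefficient vector under $P_E$. The normal equations give

$$\Sigma_{0,\mathsf{PP}}^{1/2}\big(a_h(E)-a_h(0)\big)=(I+M)^{-1}\mathcal D_h(E),\qquad M=\Sigma_{0,\mathsf{PP}}^{-1/2}E_{\mathsf{PP}}\Sigma_{0,\mathsf{PP}}^{-1/2}.$$

Here $\|M\|\le\rho$ and $\|\mathcal D_h(E)\|\le\sqrt2\rho$, so the right side is within $2\rho^2$ of $\mathcal D_h(E)$. For distinct points $E,E'$ and each horizon satisfying (10),

$$\|a_h(E)-a_h(E')\|_{\Sigma_0}\ge\sqrt\eta\,\rho/8-4\rho^2\ge\sqrt\eta\,\rho/16.$$

Fix the training data, and let $\mathcal L_E$ be the resulting predictive loss when the new realization has law $P_E$. Then

$$\mathcal L_E+\mathcal L_{E'}\ge\frac1{2m_2}\sum_h\int\big[(a_h(E)-a_h(E'))^\top w\big]^2\min(dP_E,dP_{E'})\ge c\eta\rho^2.$$

For the last inequality, a centered Gaussian variable exceeds half its standard deviation in absolute value with probability at least $0.6$. Moreover, by Pinsker's inequality, the total variation distance between $P_E$ and $P_{E'}$ is at most $\rho\le1/64$.

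Consider the rule that selects a point minimizing $\mathcal L_E$. Whenever it errs, the true loss is at least $c\eta\rho^2/2$. Fano's bound completes the proof. $\square$

We also need a filter that puts much of its energy at low frequencies, but whose output is controlled by its values on a half-line. The argument is the easy direction of the theorem of Helson and Szegő (1960). The search for such a filter was suggested by Steklov's problem, in which prediction polynomials peak although the spectral density is bounded below (Aptekarev et al. 2016). Below, $\delta_i$ is the unit mass at $i$, and $\check g_t=g_{-t}$.

**Lemma 5** *Let $K,h_0\ge1$ be integers and $\lambda=\log(eK)$. There are numbers $\psi_0\ge\dots\ge\psi_{K-1}>0$ with $\sum\psi_i^2\le C\lambda$ and $\sum\psi_i\ge c\sqrt K$, such that $g=\sqrt{h_0}\sum_i\psi_i\delta_{ih_0}$ satisfies*

$$\|g*z\|\le2\lambda\,\|(g*z)\mathbf 1_{t\le0}\|$$

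*for every finitely supported real sequence $z$ that vanishes for $t>0$.*

*Proof of Lemma 5.* Let $\gamma=\frac12-\frac1{4\lambda}$. The Taylor coefficients of $(1-\zeta)^{-\gamma}$ are decreasing and comparable to $(i+1)^{\gamma-1}$, uniformly in $\gamma\in[\frac14,\frac12]$. Let $\psi_i$ be the $i$-th coefficient multiplied by $1-i/K$. The bounds on the two sums follow, since $K^{\gamma}\ge e^{-1/4}\sqrt K$.

On the unit disc, $(1-\zeta)^{-\gamma}$ takes its values in the convex sector $\{|\arg|\le\pi\gamma/2\}$. Its Fejér mean $\sum\psi_i\zeta^i$ therefore takes its values in the same closed sector, on the closed disc. Thus $\mathrm{Re}\,\tilde g^2\ge\cos(\pi\gamma)|\tilde g|^2\ge|\tilde g|^2/(2\lambda)$. The sequence $\check g*z$ vanishes for $t>0$ and has the same norm as $g*z$. By Parseval's identity,

$$\frac{\|g*z\|^2}{2\lambda}\le\frac1{2\pi}\int\mathrm{Re}(\tilde g^2)|\tilde z|^2=\langle g*z,\check g*z\rangle\le\|(g*z)\mathbf 1_{t\le0}\|\,\|g*z\|.\qquad\square$$

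We now prove Theorem 2. Set

$$h_0=\lceil m_2/2\rceil,\qquad K=\Big\lceil\frac{\max\{m_2,\,2\sigma\sqrt{m/p}\}}{h_0}\Big\rceil,\qquad L=Kh_0,\qquad\lambda=\log(eK).$$

Then $L\ge m_2$, $\sigma^2m/(pL^2)\le1/4$ and $pm/L\ge cn_*$. Also $\lambda\le C\log m$, and $\lambda\le C$ for long horizons. It therefore suffices to verify (10) for $h\in[h_0:m_2]$, with $\eta=c\lambda^{-5}$ and $N\ge cn_*$.

We describe the measured sequences directly, with noise included and time indexed by integers. All sequences denoted by $\xi$ or $\zeta$, with or without primes, are independent standard Gaussian white noises. Let $f_j$ be the uniform distribution on $[0:j-1]$, and define

$$U_t=\sigma\sqrt{3/2}\,\zeta_t+\tfrac12\sqrt{h_0}\,(f_{h_0}*\zeta')_t.$$

Its variance is $\frac32\sigma^2+\frac14$. For $h\ge h_0$, the variable $U_{m_1+h}$ is independent of $(U_t)_{t\le m_1}$.

**Step 1: The case $m_1<102L$.** Here $m\le C\max\{m_2,\sqrt m\}$, so $m/m_2\le C$ and $n_*\le Cp$. Take

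$$Y_t=U_t,\qquad X_{j,t}=\sigma\sqrt{3/2}\,\xi_{j,t}+\xi'_j/\sqrt2.$$

This covariance satisfies the hypotheses of Lemma 4, and $u_h=\iota_h$ for $h\ge h_0$. For $\beta\in\mathbb R^p$, let $E$ add $\beta_j$ to $\mathrm{Cov}(Y_t,X_{j,t'})$ for all $t,t'$. Then

$$\|\mathcal D_h(E)\|^2=\frac{m_1\|\beta\|^2}{\frac32\sigma^2+\frac12m_1}\ge\frac{\|\beta\|^2}2,\qquad\|E\|_0^2=2\|\beta\|^2(\mathbf 1^\top\Sigma_Y^{-1}\mathbf 1)(\mathbf 1^\top\Sigma_X^{-1}\mathbf 1),$$

where $\Sigma_Y$ and $\Sigma_X$ are the covariances of $Y$ and of one covariate. We have $\mathbf 1^\top\Sigma_X^{-1}\mathbf 1\le2$. The inequality $(\sum y_t)^2\le(m+h_0)\|f_{h_0}*y\|^2$ gives $\mathbf 1^\top\Sigma_Y^{-1}\mathbf 1\le4(m+h_0)/h_0\le C$. Hence (10) holds with $\eta=c$ and $N=p$.

**Step 2: The base process.** From now on, $m_1\ge102L$. Put

$$D=m_1-2L\ge100L,\qquad\Lambda=m/L,\qquad k_0=\lceil4000\lambda^2\rceil,\qquad\kappa^2=c_0\lambda^{-3},$$

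where $c_0$ is a small absolute constant. Note that $m\le D+3L\le2D$. Take $g$ from Lemma 5, and let

$$\bar g=g*f_{h_0},\qquad f=k_0^{-1}\sum_{i=0}^{k_0-1}\delta_{ih_0}.$$

The sequence $\bar g$ is nonnegative and supported in $[0:L-1]$, with $\|\bar g\|^2\le C\lambda$ and $\sum\bar g_i\ge c\sqrt L$. Define

$$\begin{aligned}
O_t&=\sqrt\Lambda\sum_if_L(t-i)\,\xi''_{i\bmod D},\\
A_t&=\sigma\Big(\sqrt{3/2}\,\xi_{1,t}+\tfrac12\sqrt{k_0}\,(f*\xi')_t+O_t\Big),\\
Y_t&=U_t+\frac\kappa\sigma\sum_i\bar g_i\,(A_{t-m_1+i}-A_{t-m_1+D+i}).
\end{aligned}\tag{11}$$

The process $O$ is the mask. It has period $D$, so it cancels in $Y$.

Let $B_1=A$, and let $B_{j,t}=\sigma\sqrt{3/2}\,\xi_{j,t}$ for $j\in[2:p]$. The covariates are obtained from $(B_1,\dots,B_p)$ by a fixed orthogonal matrix whose first column is $(1,\dots,1)^\top/\sqrt p$. The whole process is stationary. Each covariate has variance

$$\frac32\sigma^2+\frac{\sigma^2}{4p}+\frac{\sigma^2m}{pL^2}\le1+\sigma^2.$$

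The variance of $Y$ is at most $\frac32\sigma^2+\frac14+C\kappa^2k_0\lambda$, which is at most $1+\sigma^2$ for small $c_0$. The remaining computations are invariant under the rotation, so we use the coordinates $(Y,B_1,\dots,B_p)$.

For $t=m_1+h$, all the values of $A$ in (11) are at times in $[1:m_1]$. For $h\ge h_0$, the optimal forecast error is therefore $U_{m_1+h}$. The $A$-component of $u_h$ is

$$u_h^A=(\kappa/\sigma)(\tau^{h+D}\bar g-\tau^h\bar g),\tag{12}$$

and its components on $B_2,\dots,B_p$ vanish.

**Step 3: The noise floor.** Let $\Sigma_0$ be the covariance of the base process on $[1:m]$, and let $\Pi$ be that of $O$, placed in the $A$-block. We show that

$$\Sigma_0\succeq\sigma^2\big(\tfrac54I+\Pi\big).\tag{13}$$

The mask affects only $A$, and $B_2,\dots,B_p$ are independent white noises of variance $\frac32\sigma^2$. So it suffices to delete $O$ and to consider $\sum y_tY_t+\sum a_tA_t$, with $y$ and $a$ supported in $[1:m]$. Put

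$$z=f_{h_0}*\tau^{-m_1}y,\qquad x=g*z,\qquad b=a+(\kappa/\sigma)(x-\tau^Dx).$$

The linear combination equals $\sum y_tU_t+\sum b_tA_t$, so its variance is

$$\tfrac32\sigma^2\|y\|^2+\tfrac14h_0\|z\|^2+\tfrac32\sigma^2\|b\|^2+\tfrac14k_0\sigma^2\|f*b\|^2.\tag{14}$$

Write $f*z=z_-+z_+$, with $z_-$ supported on $t\le0$ and $z_+$ on $t>0$. Then

$$x=(g-f*g)*z+g*z_++g*z_-.$$

We bound the three terms in turn.

- Since the $\psi_i$ decrease, $\|g-f*g\|_1\le2\sqrt{h_0}\sum_{i<k_0}\psi_i\le C\sqrt{k_0h_0\lambda}$, where $\psi_i=0$ for $i\ge K$. The first term has norm at most $C\sqrt{k_0h_0\lambda}\,\|z\|$.
- The sequence $z_+$ is supported in $[1:(k_0+2)h_0]$, so it has at most $k_0+2$ nonzero entries in each residue class modulo $h_0$. Young's inequality in each class gives $\|g*z_+\|\le\sqrt{k_0+2}\,\|g\|\,\|z\|\le C\sqrt{k_0h_0\lambda}\,\|z\|$.
- For $t\le0$, we have $a_t=a_{t-D}=x_{t-2D}=0$, so $(\kappa/\sigma)x_t=b_t+b_{t-D}$. On the same half-line, $g*z_-=f*x$. As $f$ is supported on the nonnegative integers, Lemma 5 gives $\|g*z_-\|\le4\lambda(\sigma/\kappa)\|f*b\|$.

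Since $\|a\|\le\|b\|+2(\kappa/\sigma)\|x\|$, we obtain

$$\sigma\|a\|\le\sigma\|b\|+8\lambda\sigma\|f*b\|+C\kappa\sqrt{k_0h_0\lambda}\,\|z\|.$$

The inequality $(r_1+r_2+r_3)^2\le\frac65r_1^2+12r_2^2+12r_3^2$ then yields

$$\tfrac54\sigma^2\|a\|^2\le\tfrac32\sigma^2\|b\|^2+960\lambda^2\sigma^2\|f*b\|^2+C\kappa^2k_0\lambda h_0\|z\|^2.$$

By the choice of $k_0$, and for $c_0$ small, (14) is at least $\frac54\sigma^2(\|y\|^2+\|a\|^2)$. This proves (13).

**Step 4: The perturbations.** Let $\mathcal K$ be the set of integers $k$ for which the block $[5kL:5kL+L-1]$ lies in $[D/5,D/3]$. Since $D\ge100L$, we have $|\mathcal K|\ge cm/L$. For $\beta\in\mathbb R^{[1:p]\times\mathcal K}$, let $\phi_j$ be the sequence equal to $\beta_{jk}$ on block $k$ and to zero elsewhere. Put $\vartheta_j=f_L*\check f_L*\phi_j$, which is supported in $(D/5-L,\,D/3+L)$.

Set $\Lambda_1=\Lambda$, and $\Lambda_j=1$ for $j\ge2$. Let $E_+$ have entry $\sigma^2\sqrt{\Lambda_j}\,\vartheta_j(t-t')$ in row $(A,t)$ and column $(B_j,t')$, and zeros elsewhere. The matrices $E=E_++E_+^\top$ form a subspace $\mathcal E$ of $\mathcal T$, and their blocks at lag zero vanish. We first show that

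$$\|E\|_0^2\le CL^2\|\beta\|^2.\tag{15}$$

Let $\Phi_{ti}=f_L(t-i)$ for $t\in[1:m]$ and $i\in[2-L:m]$, so that $\|\Phi\|\le1$. With $(T_j)_{ii'}=\phi_j(i-i')$, the matrix $(\vartheta_j(t-t'))$ equals $\Phi T_j\Phi^\top$. By (13),

$$\|E\|_0^2\le4\sum_j\Lambda_j\,\mathrm{Tr}(G_1T_jG_jT_j^\top),$$

where $G_1=\Phi^\top(I+\Pi)^{-1}\Phi$, and $G_j=\Phi^\top\Phi$ for $j\ge2$.

Call a column index $i$ *interior* if $m-D<i<D+2-L$, and an *edge* index otherwise. No other column index is congruent modulo $D$ to an interior one. Hence $\Pi\succeq\Lambda\Phi_{\rm int}\Phi_{\rm int}^\top$, and the interior block of $G_1$ is at most $I/\Lambda$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Thus $G_j\preceq2\,\mathrm{diag}(\omega_j)$, where $\omega_{j,i}=1/\Lambda_j$ at interior indices and $\omega_{j,i}=1$ at edge indices. It follows that

$$\|E\|_0^2\le16\sum_j\Lambda_j\sum_s\phi_j(s)^2\sum_{i-i'=s}\omega_{1,i}\,\omega_{j,i'}.$$

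There are at most $8L$ edge indices, and no two of them differ by a lag $s\in[D/5,D/3]$. Since $\Lambda_j\le\Lambda$, the inner sum is at most

$$\frac{2m}{\Lambda\Lambda_j}+\frac{16L}{\Lambda_j}=\frac{18L}{\Lambda_j}.$$

As $\sum_j\|\phi_j\|^2=L\|\beta\|^2$, this proves (15).

**Step 5: The effect on the forecast.** Let $h\in[h_0:m_2]$ and $t'\in[D/2,D]$. By (12) and the support of $\vartheta_j$, only the term $\tau^{h+D}\bar g$, acting through $E_+^\top$, contributes to the coordinate $(B_j,t')$ of $Eu_h$. This coordinate equals

$$\sigma\kappa\sqrt{\Lambda_j}\sum_t\vartheta_j(t-t')\,\bar g_{t-h-D}.$$

As a function of $t'$, the sum is a combination of bumps with coefficients $\beta_{jk}$, $k\in\mathcal K$. Each bump is supported on an interval of at most $4L$ points inside $[D/2,D]$, and different bumps have disjoint supports. Each has total mass $L\sum\bar g_i\ge cL^{3/2}$, and so has squared norm at least $cL^2$ by the Cauchy–Schwarz inequality. The $B_j$-component of $(Eu_h)_{\mathsf P}$ therefore has squared norm at least $c\sigma^2\kappa^2\Lambda_jL^2\sum_k\beta_{jk}^2$.

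Under $\Sigma_0$, the processes $B_j$ are independent. The covariance of $B_j$ on $[1:m]$ has norm at most $C\sigma^2k_0\Lambda_j$, because $m\le2D$ implies $\|\Pi\|\le2\Lambda$. Now $\|\mathcal D_h(E)\|$ is the supremum of $w^\top Eu_h$ over vectors $w$ supported in the past with $\|w\|_{\Sigma_0}=1$. Restricting $w$ to the covariates and using (15), we get

$$\|\mathcal D_h(E)\|^2\ge c\,\frac{\kappa^2}{k_0}L^2\|\beta\|^2\ge c\lambda^{-5}\|E\|_0^2.$$

In particular, $\beta\mapsto E$ is injective, so $N=p|\mathcal K|\ge cn_*$. Lemma 4 completes the proof. The statement on band-limited processes follows from Section 2.2. $\square$

## 5 Conclusion

We have determined, up to logarithmic factors, the number of curves needed to learn the optimal forecast of a stationary Gaussian curve with covariates. For long horizons it is $(p+1)(1+T/H)$, and least squares on sliding windows attains it. For short horizons it is $(p+1)^{3/2}\sqrt m/\sigma$, and an iterated weighted projection attains it. Neither procedure requires the choice of a basis or a smoothing parameter, and an arbitrary trend costs only $\mathcal O(1/n)$.

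Some questions remain open. The logarithmic factors have not been optimized. Theorem 1 covers the case without covariates, but the construction in Theorem 2 needs at least one, so no matching lower bound is claimed for $p=0$. The proofs also use Gaussianity, a common equispaced grid and a known noise level. Extensions to irregular measurement times, and to mixtures of stationary laws for heterogeneous populations, are natural next steps.

## Appendix A Proof of Lemma 3

Let $\|\cdot\|_{S_k}$ be the Schatten norm. The noncommutative Khintchine inequality (Pisier 2003, Section 9.8) states that, for $k\ge2$, independent standard Gaussian variables $\gamma_a$ and fixed matrices $B_a$,

$$\Big(E\Big\|\sum_a\gamma_aB_a\Big\|_{S_k}^k\Big)^{1/k}\le C\sqrt k\,\big(\|\mathrm{row}(B_a)\|_{S_k}+\|\mathrm{col}(B_a)\|_{S_k}\big).$$

Here row and col denote horizontal and vertical concatenation. We iterate this inequality, as in Haagerup and Pisier (1993).

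By Jensen's inequality, replacing $I$ with $\xi_i'\xi_i'^\top$, for independent copies $\xi_i'$, can only increase the moment. A rotation by $\pi/4$ shows that $\xi_i\xi_i^\top-\xi_i'\xi_i'^\top$ has the same law as $\xi_i\xi_i'^\top+\xi_i'\xi_i^\top$. At the cost of a factor $2$, it thus suffices to bound

$$N^{-1}\sum_{i,a,b}\xi_{ia}\xi'_{ib}A_{ab},\qquad A_{ab}=\Psi(e_ae_b^\top)=A_{ba}^\top,$$

where $(e_a)$ is the canonical basis. We apply the Khintchine inequality first in $\xi$ and then in $\xi'$, and bound each Schatten norm by $\mathrm{rank}^{1/k}$ times the operator norm. The $k$-th root of the moment is then at most

$$Ck\Big[\frac{(dm)^{1/k}}{\sqrt N}\Big\|\sum_{a,b}A_{ab}A_{ab}^\top\Big\|^{1/2}+\frac{(Nd^2m^2)^{1/k}}N\Big(\big\|[A_{ab}]_{a,b}\big\|+\big\|[A_{ba}]_{a,b}\big\|\Big)\Big].$$

We check that each of the three operator norms is at most $v$.

In case (a),

$$\sum_{a,b}A_{ab}A_{ab}^\top=L^{-1}\sum_{j,j'}G_{jj'}U_jU_{j'}^\top\preceq vL^{-1}\sum_jU_jU_j^\top=vI.$$

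The block matrix $[A_{ab}]$ equals $L^{-1}\sum_j\mathrm{vec}(U_j)\mathrm{vec}(U_j)^\top$, whose norm is $\|G\|\le v$. Up to a permutation of its columns, $[A_{ba}]$ equals $L^{-1}\sum_jU_j^\top\otimes U_j$, whose norm is at most $1$.

In case (b), the Gram matrix of the family $(V^\top MV)_{M\in\mathfrak B}$ is at most the identity. Hence $\sum A_{ab}A_{ab}^\top\preceq\sum M^2\preceq vI$. Both block matrices equal $(V^\top\otimes I)(\sum M\otimes M)(V\otimes I)$. Writing $\sum M\otimes M=\mathrm{row}(M\otimes I)\,\mathrm{col}(I\otimes M)$ shows that their norm is at most $\|\sum M^2\|\le v$.

Finally, $(dm)^{1/k}\le e$ and $N^{1/k}=v^{1/k}(N/v)^{1/k}\le e\sqrt{N/v}$. The bound is therefore at most $Ck\sqrt{v/N}$. $\square$
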